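# How Little Memory Suffices to Count Markov Equivalent DAGs? Conditional Lower Bounds and Nearly Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independences determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class, and the size of this class measures how much remains unknown. The size can be computed in polynomial time by recursions that store the answers to subproblems. In this paper, we study how much of this memory is needed. We construct chordal graphs whose equivalence classes encode the paths of a given layered digraph. It follows that counting the DAGs in a class on $p$ vertices is $\#\mathsf L$-hard, and that approximating the count within a factor $2^{p^{1-\varepsilon}}$ is $\mathsf{NL}$-hard, without any prior knowledge on the edges. We then show that the count can be computed in space $O(\log p+\log^2\Delta)$ for maximum degree $\Delta$, and in space $O(\log p\,\log\omega\,\log\log p)$ for clique number $\omega$. If Savitch's space bound for directed reachability is optimal, then the first bound is optimal, and the second is optimal up to the factor $\log\log p$ for $\omega\ge\log^6p$. We also show that almost uniform sampling takes circuit depth $O(\log^2p)$, which is optimal unless reachability has circuits of smaller depth.

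## 1 Introduction

Causal relations among a set of variables are commonly modeled by a directed acyclic graph (DAG). Different DAGs can imply the same conditional independences, in which case they belong to the same Markov equivalence class (MEC). A MEC is represented by its essential graph [AMP97]. Counting its members and sampling one of them uniformly are basic steps in experiment design and in the estimation of causal effects.

He, Jia and Yu [HJY15] counted the members of a MEC by recursively partitioning it according to the root vertex. Ghassami, Salehkaleybar, Kiyavash and Zhang [GSKZ19] performed this recursion on a clique tree, which let them keep the sizes of recurring subproblems in memory. They obtained running time $O(p^{\Delta+2})$ for $p$ vertices and maximum degree $\Delta$, together with a uniform sampler. Talvitie and Koivisto [TK19] gave an algorithm that is efficient when the clique number $\omega$ is small. Wienöbst, Bannach and Liśkiewicz [WBL21, WBL23] then achieved polynomial time on all graphs with Clique-Picking, which also stores its subproblems. They showed that counting becomes $\#\mathsf P$-hard when prior knowledge about edge directions is imposed; see [Sha23] for tractable cases. We know of no space or depth lower bounds for the problem without prior knowledge.

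In this paper, we ask how far the memory of these methods, and their sequential nature, can be reduced. No superlogarithmic space lower bound is known for any problem in $\mathsf P$, so we compare with a standard benchmark. Savitch [Sav70] showed that reachability in an $m$-vertex digraph can be decided in space $O(\log^2m)$. By *Savitch optimality* we mean the unproved hypothesis that deterministic space $o(\log^2m)$ does not suffice. Our results fall into three groups.

**(a) Lower bounds.** In Section 3, we construct a MEC in which a uniformly random DAG displays an almost uniformly random path of a given layered digraph. Exact counting is therefore at least as hard as the integer determinant. Even very rough counting is as hard as reachability, and so is estimating the probability of one edge direction.

**(b) Counting in small space.** In Section 4, we give exact algorithms that meet or nearly meet the lower bounds. The last column below applies even to approximation within a factor of 2.

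| Restriction | Space that suffices | Space excluded by Savitch optimality |
|---|---|---|
| $\Delta\le k$ | $O(\log p+\log^2k)$ | $o(\log^2k)$, for $k=2^{\log^\beta p}$ with rational $\beta\in(1/2,1]$ |
| $\omega\le k$ | $O(\log p\,\log k\,\log\log p)$ | $o(\log p\,\log k)$, for logspace computable $k$ with $\log^6p\le k\le p$ |

Thus logarithmic space suffices for the bounded degree graphs of [GSKZ19], and in fact up to degree $2^{O(\sqrt{\log p})}$. Under the hypothesis, the square root cannot be replaced by a higher power, and logarithmic space already fails for polylogarithmic clique number.

**(c) Sampling.** In Section 5, we show that almost uniform samples can be drawn in circuit depth $O(\log^2p)$. Smaller depth, even with total variation error $1-1/p$, would improve the known circuits for reachability.

General tools such as depth reduction [VSBR83] and the logspace version of Courcelle's theorem [EJT10] already suggest polylogarithmic space for all graphs, and logarithmic space for each fixed $\omega$. The purpose of our upper bounds is the dependence on $\Delta$ and $\omega$. We do not claim that they run in polynomial time when their space is superlogarithmic.

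## 2 Definitions and Problem Description

We mainly follow the notation of [GSKZ19]. The chain components of an essential graph $G^*$ are undirected connected chordal graphs (UCCGs), and they can be oriented independently [AMP97]. For a UCCG $G$, the class $\mathit{MEC}(G)$ consists of the acyclic orientations of $G$ in which every parent set is a clique. Its cardinality is $\mathit{Size}(G)$, and $\mathit{Size}(G^*)$ is the product of the sizes of the chain components. A disjoint union of UCCGs is an essential graph.

We write $p$ for the number of vertices. The parameters $\Delta\ge2$ and $\omega\ge2$ bound the degrees and clique sizes in the chain components, and both are at most $p$. Logarithms are to base 2.

Let $G$ be a UCCG with vertex set $V$. For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$. A component $C$ of $G-S$ is a *full component* of $S$ if $N(C)=S$. A *separator* is a set with at least two full components; these sets are the minimal vertex separators. A *block* is a full component of a separator.

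**Proposition 1** (see [BP93]). *In a chordal graph on $p$ vertices, every separator is a clique, and there are at most $p$ maximal cliques. Every clique is the beginning of an ordering of the vertices in which the earlier neighbors of each vertex form a clique.*

Space means the number of work bits of a deterministic machine with read-only input and write-only output. Space bounds that are at least logarithmic add under composition, since intermediate results can be recomputed bit by bit. All circuits have fan-in two.

**Proposition 2.**

1. *Undirected connectivity is decidable in logarithmic space* [Rei08].
2. *Iterated sums, iterated products, integer division and Chinese remaindering take logarithmic space* [HAB02].
3. *The determinant and adjugate of an $n\times n$ matrix have logspace uniform arithmetic circuits of depth $O(\log^2n)$* [Ber84]. *Powers and inverses of integer matrices, directed reachability and all logspace functions are in $\mathsf{NC}^2$* [Coo85].
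4. *Over any ring, a formula with gates $+,-,\times$ can be evaluated in three registers, by a recursion that replaces each gate with at most four calls to its children* [BC92].

For a $0/1$ matrix $R$ and an integer $h$ in unary, computing an entry of $R^h$ is complete for the counting class $\#\mathsf L$, and testing whether it is nonzero is $\mathsf{NL}$-complete. The integer determinant is a difference of two $\#\mathsf L$ functions; see [MV97].

All proofs are given in the appendices.

## 3 Lower Bounds for Calculating the Size of a MEC

Our construction uses graphs that have a star as a clique tree.

**Definition 1.** A *clique star* consists of a central clique $Q$ and pairwise disjoint nonempty cliques $A_x$ outside $Q$, called *petals*. The petal $A_x$ is completely joined to a set $S_x$, where the $S_x$ are distinct nonempty proper subsets of $Q$. There are no other edges. In a DAG of the MEC, the index $x$ is *active* if some edge points from $A_x$ to $S_x$.

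A clique star is a UCCG. Put
$$g(a,m)=\frac{(a+m)!}{a!}-m!,\qquad \Lambda=\prod_x|A_x|!.$$

**Lemma 1.** *In every DAG of the MEC, the sets $S_x$ of the active indices form a chain. For a chain $S_{x_1}\subsetneq\dots\subsetneq S_{x_k}$ with $k\ge0$, and with $S_{x_0}=\emptyset$, the number of DAGs with active set $\{x_1,\dots,x_k\}$ is*
$$\Lambda\cdot|Q\setminus S_{x_k}|!\cdot\prod_{j=1}^k g\big(|A_{x_j}|,\ |S_{x_j}\setminus S_{x_{j-1}}|\big).$$

**Example 1.** Two triangles sharing an edge form a clique star with $|Q|=3$ and one petal of size 1. The empty chain contributes $3!=6$ DAGs, and the other chain contributes $g(1,2)=4$. The total is 10, as in Example 1 of [GSKZ19].

### 3.1 Construction

A *layered graph* $\mathcal B$ has nonempty layers $U_1,\dots,U_L$. Its arcs go from one layer to the next, and all in-degrees are at most 2. A *full path* is a directed path that meets every layer. Let $\nu(\mathcal B)$ be the number of full paths, let $n$ be the number of nodes, and let $\ell=\lceil\log(n+1)\rceil$.

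We represent arcs by inclusions between the sets $S_x$. The difficulty is that inclusion is transitive. Lemma 1 therefore also counts chains that skip layers, and these may greatly outnumber the full paths. Bernstein and Tetali [BT17] used the exponential weights created by overlapping cliques to obtain a slowly mixing Markov chain. We use such weights to suppress the unwanted chains, by letting the petals shrink from each layer to the next.

Given an integer $t\ge1$, set
$$b=4\ell^2,\qquad d=Lb+2L(\ell L+L+t),\qquad q=L(b+d),\qquad a_i=2q(L+1-i).$$
The central clique $Q$ has $q$ vertices. It consists of copies $E_1,\dots,E_L$ of $\{1,\dots,\ell\}^2\times\{0,1\}^2$, and an ordered padding set $W$ of size $Ld$.

Name the nodes by distinct $\ell$-bit strings. For $x\in U_i$, let
$$\mathrm{code}(x)=\{(j,k,x[j],x[k]):1\le j,k\le\ell\}\subseteq E_i.$$
This is a simple superimposed code in the sense of [KS64], and it keeps the cliques small. The set $S_x$ consists of

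- all of $E_1,\dots,E_{i-2}$,
- the codes of $x$ and of its in-neighbors, and
- the initial segment of $W$ that brings $|S_x|$ to exactly $id$.

The petal $A_x$ has $a_i$ vertices. We denote the resulting graph by $G(\mathcal B,t)$.

**Theorem 1.** *The graph $G=G(\mathcal B,t)$ is a clique star with clique number $\omega=O(L^3(\ell^2+\ell L+t))$ and $O(n\omega)$ vertices. Let $\Gamma=\Lambda\,(Lb)!\prod_{i=1}^Lg(a_i,d)$. Then:*

1. *Each full path of $\mathcal B$ is the active set of exactly $\Gamma$ DAGs in $\mathit{MEC}(G)$.*
2. *At most $2^{-t}\Gamma$ DAGs have an active set that is not a full path.*

*In particular, $\nu(\mathcal B)=\lfloor\mathit{Size}(G)/\Gamma\rfloor$. For $t$ in unary, $G$ and $\Gamma$ are computable in logarithmic space.*

### 3.2 Consequences

**Theorem 2.** *The following hold under logspace reductions.*

1. *Computing $\mathit{Size}(G)$ for a clique star $G$ is $\#\mathsf L$-hard with a single query.*
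2. *For every fixed $\varepsilon\in(0,1)$, approximating the size of a MEC within a factor $2^{p^{1-\varepsilon}}$ is $\mathsf{NL}$-hard.*
3. *Given a clique star and one of its edges, it is $\mathsf{NL}$-hard to distinguish whether a specified direction occurs in at least 99% or in at most 1% of the DAGs.*

The clique number in Theorem 1 grows only polylogarithmically with the width of $\mathcal B$. This gives a stronger lower bound in terms of $\omega$ than in terms of $\Delta$.

**Theorem 3.** *Assume Savitch optimality. Then the size of a MEC cannot be approximated within a factor of 2 in either of the following ways:*

1. *in space $o(\log^{2\beta}p)$ on essential graphs with $\Delta\le2^{\log^\beta p}$, where $\beta\in(1/2,1]$ is any fixed rational;*
2. *in space $o(\log p\,\log k(p))$ on essential graphs with $\omega\le k(p)$, where $k$ is any function computable in space $O(\log p)$ with $\log^6p\le k(p)\le p$ for all large $p$.*

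## 4 Calculating the Size of a MEC in Small Space

We first describe the subproblems of the counting recursion for a UCCG $G$.

**Definition 2.** A *region* is a nonempty connected vertex set $C$ such that $N(C)$ is a clique. Let $\Omega(C)$ be the set of acyclic orientations of the edges meeting $C$ in which all edges between $N(C)$ and $C$ point into $C$, and every vertex of $C$ has a clique as its parent set. Let $Y(C)=|\Omega(C)|$.

All blocks are regions. So is $V$, and $Y(V)=\mathit{Size}(G)$. For a clique $K$, define
$$Z(K)=\prod_{C\text{ component of }G-K}Y(C),\qquad \mu(K)=1-\#\{\text{full components of }K\}.$$
The next lemma is an inclusion–exclusion form of the Clique-Picking recursion of [WBL21].

**Lemma 2.** *All $Y(C)$ are positive. We have $\mu(K)\neq0$ only if $K$ is a maximal clique or a separator. For every region $C$ with $S=N(C)$,*
$$Z(S)=\sum_{K\text{ clique},\ S\subsetneq K\subseteq S\cup C}\mu(K)\,|K\setminus S|!\;Z(K).\tag{1}$$

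**Lemma 3.** *The blocks, separators and maximal cliques of $G$ have names of $O(\log p)$ bits, and they can be listed in logarithmic space.*

Fix one full component for each separator. Use its equation (1) to eliminate that separator from all right-hand sides. Each substitution replaces a clique by strictly larger ones, so the process ends after fewer than $\omega$ rounds. For $C=V$ and for every block $C$, we obtain integers $\varphi(C,K)$ with
$$Z(N(C))=\sum_{K\text{ maximal clique}}\varphi(C,K)\,Z(K),\tag{2}$$
where $\varphi(C,K)\ne0$ only if $K$ contains $N(C)$ and meets $C$.

We now arrange the maximal cliques in a tree $\tau$ whose nodes are regions. The root is $V$. At a node $C$, choose a maximal clique $K_C$ with $N(C)\subsetneq K_C\subseteq N(C)\cup C$. The children of $C$ are the components of $G[C\setminus K_C]$.

For a node $C$ with parent $P$, let $\overline C$ be the component of $G-N(C)$ that contains $K_P\setminus N(C)$. Appendix F shows that $C$ and $\overline C$ are distinct full components of $N(C)$, and that $F\mapsto K_F$ is a bijection from the nodes to the maximal cliques. Subtracting their two equations (2) gives
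$$\sum_{F\in\tau}M_{C,F}\,Z(K_F)=0,\qquad M_{C,F}=\varphi(C,K_F)-\varphi(\overline C,K_F).\tag{3}$$

The saving in space comes from the pattern of zeros in this system. In a rooted tree, write $f\preceq u$ if $f$ lies in the subtree of $u$. In that case, let $[f,u)$ be the path from $f$ to $u$ with $u$ removed. Write $\mathrm{par}(e)$ for the parent of $e$.

**Definition 3.** A matrix $M$ indexed by the non-root nodes of a rooted tree is *$\omega$-graded* if there are levels $\lambda(e)\in\{1,\dots,\omega\}$ with the following property. Whenever $e\ne f$ and $M_{ef}\ne0$,
$$f\preceq\mathrm{par}(e)\qquad\text{and}\qquad\lambda(w)>\lambda(e)\ \text{ for all }w\in[f,\mathrm{par}(e))\setminus\{e\}.$$

**Lemma 4.** *With its root column removed, the matrix in (3) is $\omega$-graded and nonsingular. Let $\xi$ be the solution of $\sum_FM_{C,F}\,\xi_F=0$ with $\xi_V=1$. Then, for every node $B$,*
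$$Y(B)=\prod_{C\preceq B}\Big(\frac1{\xi_C}\sum_F\varphi(C,K_F)\,\xi_F\Big).\tag{4}$$

### 4.1 Algorithm

Put
$$\sigma=\log p\cdot\log\omega\cdot\log\frac{2\log p}{\log\omega}.$$
Note that $\sigma=O(\log p\,\log\omega\,\log\log p)$ and $\sigma=O(\log^2p)$.

To invert a graded matrix of order $n$, we delete $O(\sqrt n)$ nodes so that the tree falls into clusters of size at most $\sqrt n$. We invert the clusters, combine them, and then invert the Schur complement on the deleted nodes. This resembles parallel nested dissection [PR93]. Here, however, the deleted nodes do not separate the matrix, and different clusters may interact densely. The grading shows that this interaction is nilpotent of index at most $\omega$, and the Schur complement turns out to be graded again.

**Lemma 5.** *Let $2\le\omega\le p$, and let a rooted tree with at most $p$ non-root nodes be given. In space $O(\sigma)$, one can construct a circuit with gates $+,-,\times,/$ and depth $O(\sigma)$ that inverts every nonsingular $\omega$-graded integer matrix on this tree, without dividing by zero.*

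**Theorem 4.** *The size of a MEC can be computed exactly in space $O(\sigma)$. The same holds for $Y(C)$, for any region $C$ of a UCCG.*

When the degree is small, we first choose the root vertex, as in [HJY15, GSKZ19]. The remaining count factors into pieces with at most $(\Delta+1)^2$ vertices, and Theorem 4 applies to each piece.

**Theorem 5.** *The size of a MEC can be computed exactly in space $O(\log p+\log^2\Delta)$.*

## 5 Uniform Sampling from a MEC

A *sampler with error $\delta$* is a family of Boolean circuits, one for each $p$. A circuit receives the adjacency matrix of a UCCG $G$ and independent fair bits. Its output must be within total variation distance $\delta$ of the uniform distribution on $\mathit{MEC}(G)$.

The samplers of [GSKZ19, WBL21] make each random choice after the earlier choices have determined the current subproblem. Since there are few blocks, one can instead make a Clique-Picking choice for every block at once, and determine afterwards which choices are used. Theorem 1 limits any further improvement.

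**Theorem 6.**

1. *There is a sampler of polynomial size, depth $O(\log^2p)$ and error $2^{-p}$.*
2. *If there is a sampler of depth $o(\log^2p)$ and error $1-1/p$, then directed reachability on $m$ vertices has nonuniform circuits of depth $o(\log^2m)$.*

## 6 Conclusion

We showed that a MEC can encode the paths of any layered graph, even when its clique tree is a star. Under Savitch optimality, this gives the optimal dependence of the counting space on the maximum degree. It also gives the dependence on the clique number up to a factor $O(\log\log p)$, for $\omega\ge\log^6p$. We have not closed this last gap, and our lower bound does not cover smaller clique numbers.

# Appendices

## A Proof of Lemma 1

A DAG of the MEC orders $Q$ and each clique $S_x\cup A_x$. Let $T_x$ be the set of vertices of $S_x$ that have a parent in $A_x$. It is a final segment of $S_x$, and it is nonempty exactly when $x$ is active.

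Suppose $x$ is active. The last vertex of $S_x$ has a parent in $A_x$, so it has no parent in $Q\setminus S_x$. Hence $S_x$ is a prefix of the ordering of $Q$. The active sets therefore form a chain $S_{x_1}\subsetneq\dots\subsetneq S_{x_k}$.

Different petals are nonadjacent, so the sets $T_x$ are disjoint. For $j\ge2$, if $T_{x_j}$ met $S_{x_{j-1}}$, it would contain the last vertex of $S_{x_{j-1}}$, which lies in $T_{x_{j-1}}$. Thus all of $S_{x_{j-1}}$ precedes $A_{x_j}$. The DAG is consequently determined by the following data:

- for each $j$, an ordering of $(S_{x_j}\setminus S_{x_{j-1}})\cup A_{x_j}$ in which $A_{x_j}$ does not come entirely last;
- an ordering of $Q\setminus S_{x_k}$;
- an ordering of each inactive petal.

Conversely, concatenate any such orderings in the sequence listed. The earlier neighbors of each vertex lie in $Q$ or in one clique $S_x\cup A_x$. We obtain a DAG of the MEC with the prescribed active set, and different data give different DAGs.

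With $a=|A_{x_j}|$ and $m=|S_{x_j}\setminus S_{x_{j-1}}|$, the $j$th ordering has $(a+m)!-a!\,m!=a!\,g(a,m)$ choices. Multiplying gives the formula. ∎

## B Proof of Theorem 1

**The sets.** For $x\in U_i$, at most $Lb\le d$ elements of $S_x$ lie outside $W$. Its padding therefore has length between $(i-1)d$ and $id$, and $S_x$ is well defined. Sets in different layers have different sizes, and sets in layer $i$ differ on $E_i$. Also $id<q$. Hence $G$ is a clique star, and a chain has at most one node in each layer.

Every clique has at most $q+a_1=(2L+1)q$ vertices, and $G$ has at most $q+na_1$ vertices. This gives the size bounds. Computability follows from Proposition 2.

Let $x\in U_i$ and $y\in U_{i+1}$. The set $S_y$ contains $E_1,\dots,E_{i-1}$ and the padding of $S_x$. Thus $S_x\subseteq S_y$ if and only if $\mathrm{code}(x)$ is covered by the codes of the in-neighbors of $y$. This holds if $x$ is an in-neighbor.

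Otherwise, since $y$ has at most two in-neighbors, we can choose positions $j,k$ such that each in-neighbor differs from $x$ in at least one of them. Then $(j,k,x[j],x[k])$ is not covered. So the chains of length $L$ are exactly the full paths. By Lemma 1, each contributes $\Gamma$ DAGs.

**Shorter chains.** Consider a chain in layers $i_1<\dots<i_k$ with $k<L$, and put $i_0=0$. It contributes
$$\Lambda\,(q-i_kd)!\prod_{j=1}^kg\big(a_{i_j},(i_j-i_{j-1})d\big).$$
For $a\ge1$ we have $(a+d)!/a!\ge2\,d!$, and hence $(a+d)!/a!\le2g(a,d)$. It follows that
$$g(a,m)\le2\,g(a,d)\,(a+q)^{m-d}\quad\text{for }d\le m\le q.$$
We also have $(q-i_kd)!\le(Lb)!\;q^{(L-i_k)d}$.

In these bounds, a layer $i$ used by the chain contributes $2g(a_i,d)$. A skipped layer $i$ contributes either $(a_{i_j}+q)^d$ for some $i_j>i$, or $q^d$. Both are at most $(a_i-q)^d$.

Now $a_i\le2qL$, and $g(a_i,d)=(a_i+1)\cdots(a_i+d)-d!\ge a_i^d$. Therefore
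$$(a_i-q)^d\le\Big(1-\frac1{2L}\Big)^da_i^d\le2^{-d/(2L)}\,g(a_i,d).$$
At least one layer is skipped, so the chain contributes at most $2^{L-d/(2L)}\Gamma$. There are at most $(n+1)^L\le2^{\ell L}$ chains, and $d/(2L)\ge\ell L+L+t$. Their total contribution is at most $2^{-t}\Gamma$. ∎

## C Proofs of Theorems 2 and 3

Let $R$ be a $0/1$ matrix of order $m$, let $u,v$ be indices, and let $h\ge1$. Take $h+1$ copies of $\{1,\dots,m\}$, keeping only $u$ in the first and only $v$ in the last. Make each node $j$ of each later copy the root of a complete binary tree of depth $\lceil\log m\rceil$, directed toward $j$. Its $i$th leaf receives an arc from node $i$ of the previous copy if that node is present and $R_{ij}=1$.

This is a layered graph $\mathcal B$ with
$$\nu(\mathcal B)=(R^h)_{uv},\qquad L=O(h\log m),\qquad n=O(hm^2).$$
Its layer sizes depend only on $m$ and $h$. If $R$ is an adjacency matrix with ones on the diagonal and $h=m$, then $\nu(\mathcal B)>0$ if and only if $v$ is reachable from $u$.

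**Theorem 2, part 1.** Apply Theorem 1 to $\mathcal B$ with $t=1$.

**Theorem 2, part 2.** Let $G(\mathcal B,1)$ have $p_0$ vertices, and take $r=(3p_0)^{\lceil1/\varepsilon\rceil}$ disjoint copies. The size is at least $\Gamma^r$ if $\nu(\mathcal B)>0$, and at most $2^{-r}\Gamma^r$ otherwise. Since $(rp_0)^{1-\varepsilon}\le r/3$, the approximation distinguishes the two cases.

**Theorem 2, part 3.** Join the last nodes of 256 copies of $\mathcal B$ by a complete binary tree directed toward a node $y$. Add a separate full path ending at a node $y'$, and apply Theorem 1 with $t=10$. Choose $w\in S_y\setminus S_{y'}$ and $w'\in S_{y'}\setminus S_y$.

By Appendix A, the set of an active index is a prefix of $Q$. Hence $w\to w'$ when $y$ is active, and $w'\to w$ when $y'$ is active. The fraction of DAGs with $w\to w'$ is at most $2^{-10}$ if $\nu(\mathcal B)=0$. Otherwise it is at least $256/(257+2^{-10})>0.99$. ∎

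For Theorem 3 we use $t=3$. An approximation within a factor of 2 then decides whether $\nu(\mathcal B)>0$. Adding isolated vertices does not change the size. In each part, we suppose that the stated algorithm exists and decide reachability in space $o(\log^2m)$.

**Theorem 3, part 1.** Take $h=m$, so that $G(\mathcal B,3)$ has $p_0=m^{O(1)}$ vertices. Pad it to $p=2^j$ vertices, where $j$ is least with $j^\beta\ge\lceil\log p_0\rceil$. The degree condition holds. The padded graph can be generated in space $O(\log p)=O(\log^{1/\beta}m)=o(\log^2m)$. The algorithm uses space $o(\log^{2\beta}p)=o(\log^2m)$.

**Theorem 3, part 2.** Put $p=m^3$, $k=k(p)$ and $h=\lfloor k^{1/30}\rfloor\le m^{1/10}$. By Theorem 1, $G(\mathcal B,3)$ has clique number
$$O(h^4\log^5m)=O(k^{4/30+5/6})=o(k),$$
and it has $O(h^5m^2\log^5m)=o(p)$ vertices. For large $m$, pad it to $p$ vertices.

Running the algorithm for all pairs $u,v$ computes the Boolean power $R^h$ in space $o(\log m\,\log k)$. Composing this map $\lceil\log m/\log h\rceil=O(\log m/\log k)$ times gives the transitive closure in space $o(\log^2m)$. ∎

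## D Proof of Lemma 2

Let $C$ be a region and $S=N(C)$. Proposition 1, applied to $G[S\cup C]$, shows that $\Omega(C)\neq\emptyset$.

**Claim 1.** *In every $D\in\Omega(C)$, exactly one vertex of $C$ has no parent in $C$. Its parent set is $S$.*

*Proof.* Such a vertex exists by acyclicity. If there were two, a shortest path between them in $G[C]$ would contain a vertex with two nonadjacent parents. Call the unique such vertex the source.

Every $s\in S$ is a parent of some $u\in C$. Since parent sets are cliques, $s$ is then a parent of every parent of $u$ in $C$. Following parents leads to the source. ∎

In particular, every full component of a clique contains a vertex adjacent to the whole clique. So a clique has no full component exactly when it is maximal. This proves the statement about $\mu$.

Call a clique $K$ with $S\subsetneq K\subseteq S\cup C$ *initial* in $D$ if all parents of vertices of $K\setminus S$ lie in $K$. Such a $D$ consists of an arbitrary ordering of $K\setminus S$ and an arbitrary element of $\Omega(C')$ for each component $C'$ of $G[C\setminus K]$. Hence the number of $D$ in which $K$ is initial is
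$$n_K=|K\setminus S|!\prod_{C'}Y(C').\tag{5}$$

Fix $D$. Its initial cliques form a rooted tree. The root is $S$ together with the source, and the parent of any other initial clique is obtained by deleting its last vertex. The children of $K$ are the sets $K\cup\{u\}$, where $u\in C\setminus K$ has parent set $K$.

By Claim 1, a component $C'$ contains one such $u$ if it is full for $K$, and none otherwise. All full components of $K$ lie in $C$, because $K$ contains $S$ and meets $C$. Thus $K$ has $1-\mu(K)$ children.

A tree has one more node than it has edges, so $\sum_{K\text{ initial in }D}\mu(K)=1$. Summing over $D$ gives $Y(C)=\sum_K\mu(K)\,n_K$. Multiplying by $Y(C'')$ for all the other components $C''$ of $G-S$ gives (1). ∎

## E Proof of Lemma 3

Let $C$ be a block and $S=N(C)$. Another full component of $S$ contains a vertex $v$ adjacent to all of $S$. Then $C$ is a component of the graph obtained by deleting $v$ and its neighbors. So $C$ and $S$ are named by $v$ and one vertex of $C$.

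Let $K\ne V$ be a maximal clique, and let $C$ be any component of $G-K$. By Appendix D, $N(C)\subsetneq K$. The set $K\setminus N(C)$ lies in a second full component of $N(C)$, so $N(C)$ is a separator.

Choose an inclusion-maximal separator $S\subsetneq K$ and a vertex $v\in K\setminus S$. Suppose a vertex outside $K$ were adjacent to all of $S\cup\{v\}$. The neighborhood of its component in $G-K$ would then be a larger separator inside $K$. Hence $K$ consists of $S\cup\{v\}$ and its common neighbors, and it is named by three vertices.

By Proposition 2, we can enumerate all names, test the named sets and discard duplicates in logarithmic space. ∎

## F Proof of Lemma 4

**The tree.** The clique $K_C$ exists by Claim 1. Let $C$ have parent $P$, and let $S=N(C)$. Then $S\subseteq K_P$, and the inclusion is strict because $K_P$ has no full component. Hence $C$ and $\overline C$ are distinct full components of $S$. Since $P$ is connected and $C\subsetneq P$, the set $S$ meets $P$.

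Incomparable nodes of $\tau$ are disjoint and nonadjacent. The clique $K_F$ meets $F$ and misses its children. Therefore
$$K_F\text{ meets the node }B\iff F\preceq B.\tag{6}$$
This makes $F\mapsto K_F$ injective. A maximal clique meeting a node $B$ either equals $K_B$ or meets a child of $B$. Descending from the root shows that the map is also surjective.

**The grading.** Set $\lambda(C)=|N(C)|$. Suppose $M_{C,F}\ne0$, with $P$ and $S$ as above. Then $K_F$ contains $S$, and $K_F\setminus S$ lies in $C$ or in $\overline C$. Since $S$ meets $P$, (6) gives $F\preceq P$. This holds for the root column too.

Let $B\in[F,P)\setminus\{C\}$. The clique $K_F$ meets $B$, so $K_F\subseteq B\cup N(B)$. The set $S\subseteq K_P$ misses $B$, so $S\subseteq N(B)$.

If equality held, $B$ would be a component of $G-S$ meeting $K_F$, and hence $B=\overline C$. This is impossible, since $\overline C$ meets $K_P$ and $B$ does not. Thus $\lambda(B)>\lambda(C)$.

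**Nonsingularity.** The equations of the proper descendants of a node $P$ involve only the subtree of $P$. We show, by induction from the leaves, that any solution $\eta$ of these equations with $\eta_P=0$ vanishes on that subtree. The case $P=V$ is the assertion.

The vector $(Z(K_F))_F$ is a positive solution. By induction, on the subtree of each child $C$ of $P$ we have $\eta_F=\gamma_CZ(K_F)$ for a scalar $\gamma_C$. Suppose some $\gamma_C$ is nonzero, and choose such a child $C$ of the largest level.

Outside its own subtree, the equation of $C$ involves only $P$ and the subtrees of siblings of larger level. The vector $\eta$ vanishes there. By (6), $\varphi(C,\cdot)$ is supported on the subtree of $C$, and $\varphi(\overline C,\cdot)$ vanishes on it. So by (2), the equation reads $\gamma_CZ(N(C))=0$, a contradiction.

**The product.** We now have $\xi_F=Z(K_F)/Z(K_V)$. By (2), the factor of $C$ in (4) equals
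$$\frac{Z(N(C))}{Z(K_C)}=\frac{Y(C)}{\prod_{C'\text{ child of }C}Y(C')},$$
and the product telescopes. ∎

## G Proof of Lemma 5

First suppose that all principal minors of $M$ are nonzero, and allow rational entries. We compute both $\det M$ and $M^{-1}$. Let $n$ be the order of $M$, and let $o$ be the root. If $n\le4\omega$, Proposition 2 gives depth $O(\log^2\omega)$. Assume $n>4\omega$.

**Step 1: partitioning the tree.** We use the partition of [GMT88]. Let $s=\lceil\sqrt n\rceil$, and let $\kappa(e)$ be the size of the subtree of $e$, divided by $s$ and rounded down. Mark $e$ if $\kappa(e)\ge1$ and no child of $e$ has the same value of $\kappa$. Let $\Sigma$ be the set of marked non-root nodes.

The value $\kappa(e)$ is at least the sum of the values of its children. So a node with two children of positive value is marked, and $\Sigma\cup\{o\}$ is closed under lowest common ancestors. By induction, a subtree with $\kappa(e)\ge1$ contains at most $2\kappa(e)-1$ marked nodes. Hence $|\Sigma|\le2\sqrt n$.

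The *clusters* are the components left after deleting $\Sigma\cup\{o\}$. The top node of a cluster either has value 0 or has a marked descendant of the same value. In both cases the cluster has fewer than $s$ nodes. The submatrix of a cluster is graded, with the parent of its top node as the root. We treat all these submatrices recursively and in parallel.

**Step 2: combining the clusters.** Let $A$ be the principal submatrix on the union of the clusters. Write $A=A_0-A_1$, where $A_0$ contains the entries within clusters. For a node $f$ in a cluster, let $\lambda^*(f)$ be the least level on the path from $f$ to the top of that cluster, including both ends.

**Claim 2.** *If $(A_0)_{ef}\ne0$, then $\lambda^*(f)\ge\lambda^*(e)$. If $(A_1)_{ef}\neq0$, then $\lambda^*(f)>\lambda^*(e)$.*

*Proof.* Suppose $e\ne f$ lie in one cluster, and let $u$ be the parent of its top. Then $[f,u)$ is the union of $[f,\mathrm{par}(e))$ and $[\mathrm{par}(e),u)$. The first part has levels at least $\lambda(e)$, and the second is contained in $[e,u)$.

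Suppose instead that they lie in different clusters. The cluster of $f$ then contains neither $e$ nor $\mathrm{par}(e)$. The path from $f$ to its top therefore lies in $[f,\mathrm{par}(e))\setminus\{e\}$, where all levels exceed $\lambda(e)\ge\lambda^*(e)$. ∎

When the indices are grouped by $\lambda^*$, both $A_0$ and $A_0^{-1}$ are block triangular, and $A_1$ is strictly block triangular. Hence $\det A=\det A_0$, and $X=A_0^{-1}A_1$ satisfies $X^\omega=0$. It follows that
$$A^{-1}=\Big(\prod_{0\le i<\lceil\log\omega\rceil}\big(I+X^{2^i}\big)\Big)A_0^{-1}.\tag{7}$$
This takes additional depth $O(\log n\,\log\omega)$.

**Step 3: the Schur complement.** Let $M'$ be the Schur complement of $A$ in $M$, indexed by $\Sigma$. Its principal minors are ratios of principal minors of $M$, so they are nonzero.

Make $\Sigma\cup\{o\}$ a tree by letting $\mathrm{par}'(e)$ be the nearest proper ancestor of $e$ in this set. Put
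$$\mathrm{seg}(e)=[e,\mathrm{par}'(e)),\qquad\lambda'(e)=\min_{w\in\mathrm{seg}(e)}\lambda(w).$$
Closure under lowest common ancestors implies that the segments are pairwise disjoint.

**Claim 3.** *The matrix $M'$ is $\omega$-graded with levels $\lambda'$.*

*Proof.* Suppose $e\ne f$ and $M'_{ef}\ne0$. Since $A^{-1}$ is a polynomial in $A$, there is a sequence $e=e_0,e_1,\dots,e_k=f$ with all $M_{e_ie_{i+1}}\ne0$ and all interior nodes in clusters. We may assume that consecutive nodes are distinct.

Let $u=\mathrm{par}'(e)$. We prove by induction on $i$ that $e_i\preceq u$, and that every node of $[e_i,u)\setminus\mathrm{seg}(e)$ has level greater than $\lambda'(e)$. This is clear for $i=0$.

For $i<k$ we have $e_i\ne u$, so $e_{i+1}\preceq\mathrm{par}(e_i)\preceq u$. Also $\lambda(e_i)\ge\lambda'(e)$, whether or not $e_i$ lies in $\mathrm{seg}(e)$. Each node of $[e_{i+1},u)$ either lies in $[e_i,u)$ or has level greater than $\lambda(e_i)$. This completes the induction.

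Thus $f\preceq u$. For $w\in\Sigma\cap[f,u)$ with $w\ne e$, we have $\mathrm{seg}(w)\subseteq[f,u)\setminus\mathrm{seg}(e)$. Hence $\lambda'(w)>\lambda'(e)$. ∎

We treat $M'$ recursively. Then $\det M=\det A\,\det M'$, and block inversion gives $M^{-1}$ with a constant number of matrix products.

**Depth and construction.** Let $T(r)$ bound the depth for $n\le2^{r+2}$. All recursive instances have order at most $2\sqrt n\le2^{r/2+2}$. Therefore
$$T(r)\le2T(r/2)+O(r\log\omega)\ \text{ for }r>\log\omega,\qquad T(r)=O(\log^2\omega)\ \text{ otherwise}.$$
Starting from $r=\log p$, there are at most $J=\lceil\log(\log p/\log\omega)\rceil$ rounds of partitioning. The total depth is $O(J\log p\,\log\omega+2^J\log^2\omega)=O(\sigma)$.

The instances of one round have disjoint index sets, so the circuit has polynomial size. Their trees are computed from those of the previous round in space $O(\log p)$. The circuit can thus be constructed in space $O((J+1)\log p)=O(\sigma)$.

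**Removing the assumption on minors.** Let $M$ be any nonsingular graded integer matrix. For $z>\sum_{e,f}M_{ef}^2$, the matrix $M+zI$ is graded and strictly diagonally dominant, so its principal minors are nonzero. Apply the circuit in parallel to $n+1$ such integers $z$. This gives the determinant and adjugate of $M+zI$, which are polynomials in $z$ of degree at most $n$. Lagrange interpolation at $z=0$, followed by a division, gives $M^{-1}$ in additional depth $O(\log p)$. ∎

## H Proof of Theorem 4

It suffices to treat a UCCG. By Lemma 3, the coefficients in (1) are computable in logarithmic space. So is $\tau$, if we always choose the first admissible clique as $K_C$. Indeed, to test whether a block is a node and to find its parent, we descend from the root toward one of its vertices, storing only the name of the current region.

The elimination leading to (2) inverts a matrix $I-X$ indexed by the separators, with $X^\omega=0$. As in (7), this takes arithmetic depth $O(\log p\,\log\omega)$. Lemmas 4 and 5 now give a circuit of depth $O(\sigma)$ for $Y(B)$, for any node $B$. It is constructible in space $O(\sigma)$ and never divides by zero.

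Represent each value by a numerator and a denominator. This removes the divisions and increases the depth by a constant factor. All resulting integers have $2^{O(\sigma)}$ bits, so they are determined by their residues modulo primes of $O(\sigma)$ bits.

For each such prime, evaluate the circuit as a formula by Proposition 2(4). We store three residues and a constant number of bits for each level of the recursion. The current gate is found by following the stored path from the output. Chinese remaindering and one division complete the computation in space $O(\sigma)$. Taking $B=V$ gives $\mathit{Size}(G)$.

For any other region $C$, take $G[C\cup N(C)]$ and add a vertex $v$ adjacent exactly to $N(C)$. This is a UCCG with at most $p+1$ vertices, and its clique number is at most $\omega$ by Claim 1. Choose $N(C)\cup\{v\}$ as the clique at the root. Then $C$ is a node of $\tau$, and $Y(C)$ is unchanged. ∎

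## I Proof of Theorem 5

Again let $G$ be a UCCG. By Claim 1 and (5),
$$\mathit{Size}(G)=\sum_{v\in V}\ \prod_{C\text{ component of }G-v}Y(C).$$

Let $C$ be a region with $S=N(C)\ne\emptyset$, and let $F$ be the set of vertices of $C$ that have a neighbor in $S$. The UCCG $G[S\cup F]$ has at most $(\Delta+1)^2$ vertices. The components of $G[F]$ are regions of this smaller graph. Let $y(C)$ be the product of their $Y$-values there.

In any $D\in\Omega(C)$, a vertex of $F$ has a parent in $S$. All its parents in $C$ are adjacent to that vertex of $S$, and so lie in $F$. Hence all edges between $F$ and $C\setminus F$ point away from $F$.

Each component $C'$ of $G[C\setminus F]$ is a block. Indeed, $N(C')\subseteq F$, so $S$ lies in a second full component of $N(C')$. Restricting and combining orientations now gives
$$Y(C)=y(C)\prod_{C'}Y(C').$$

Unrolling this identity writes the term of $v$ as the product of $y(C)$ over all regions generated from $v$. These regions can be listed in logarithmic space. For each vertex $u$, we follow the nested sequence of generated regions containing $u$, storing only the current name, and report a region when $u$ is its least vertex.

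By Theorem 4, each $y(C)$ takes space $O(\log^2\Delta)$, apart from the $O(\log p)$ space needed to generate the smaller graph. The products and the final sum take logarithmic space. ∎

## J Proof of Theorem 6

**Part 1.** The numbers $Y(C)$, for $C=V$ and for all blocks, are computable in $\mathsf{NC}^2$. This follows from Proposition 2, since Lemma 4 and Appendix H obtain them by logspace steps and two successive inversions of integer matrices.

Fix such a region $C$, and let $S=N(C)$. Consider pairs $(K,\pi)$, where $K$ is a maximal clique with $S\subsetneq K\subseteq S\cup C$, and $\pi$ is an ordering of $K\setminus S$. Order the full components of each clique by their least vertices. Call the pair *canonical* if, after each nonempty proper prefix $\pi'$, the next vertex lies in the first full component of $S\cup\pi'$.

Every $D\in\Omega(C)$ begins with exactly one canonical pair. It is found by descending the tree of initial cliques in Appendix D, always through the first full component. Each pair begins exactly $\prod_{C'}Y(C')$ orientations, where $C'$ ranges over the components of $G[C\setminus K]$. These components are blocks, by Appendix E.

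Propose $K$ with probability proportional to $n_K$ from (5), choose $\pi$ uniformly, and accept if the pair is canonical. An accepted pair is distributed as the canonical pair of a uniform element of $\Omega(C)$. The acceptance probability is $Y(C)/\sum_Kn_K\ge1/p$, because each $n_K\le Y(C)$.

Make polynomially many independent proposals for every $C$ in parallel, and keep the first accepted one. Draw arcs from $C$ to the components $C'$ determined by its pair, and find the regions reachable from $V$. Every vertex occurs in the ordering $\pi$ of exactly one reachable region $C$. Give it the parents $N(C)$ and its predecessors in $\pi$.

Whether a region is reached depends only on the choices for strictly larger regions. By induction on $|C|$, the output is uniform, conditioned on every region having an accepted proposal. With polynomially many proposals and fair bits, the failure probability and the rounding errors total at most $2^{-p}$. The procedure has a constant number of stages, each in $\mathsf{NC}^2$.

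**Part 2.** For reachability between two fixed vertices, use the layered graph of Appendix C with $h=m$, and take $G=G(\mathcal B,m)$. Its number of vertices $p=m^{O(1)}$ depends only on $m$. Its adjacency matrix is computable from $R$ in depth $O(\log m)$, since only disjunctions, counting and comparisons are needed. The same depth suffices to test whether the active set of an output is a full path.

If $\nu(\mathcal B)=0$, this test never succeeds. Otherwise, by Theorem 1, a uniform DAG passes with probability at least $1-2^{-m}$. The output of the sampler then passes with probability at least $1/p-2^{-m}\ge1/(2p)$ for large $m$.

The disjunction of $2p(m^2+1)$ independent trials errs with probability less than $2^{-m^2}$ on each input. As in [Adl78], some fixed choice of the random bits is therefore correct for all inputs. The resulting circuit has depth $o(\log^2p)+O(\log m)=o(\log^2m)$. ∎
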